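\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\cqd}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{teor}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\title{Non-parametric estimation of Markov-switching autoregressions with many persistent, separated regimes: optimal rate at polynomial cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the number of hidden regimes affects non-parametric estimation in the model $Y_k=r_{X_k}(Y_{k-1})+e_k$. The regression functions, their number, the transition matrix and the noise density are all unknown. We assume that each regime is stable and that the $r_i$ are $\beta$-H\"older and pairwise $\Delta$-separated in $L^2$. The noise is centred, with a positive, exponentially decaying density that is smoother than the $r_i$. The probability of leaving a regime must lie below a small constant, which depends neither on $\Delta$ nor on the number of regimes. Let $M$ bound the inverse stationary probabilities (hence the number of regimes), the mixing time and the H\"older norms. From one trajectory we construct a Nadaraya-Watson type estimator whose squared risk on a compact interval is at most $M^{C/\Delta}n^{-2\beta/(2\beta+1)}$. It needs no starting value and takes $M^{C/\Delta}n^2$ operations. For small $\Delta$ and $M\ge1/\Delta$, we prove that every estimator pays a factor of at least $M^{c/(\Delta\log(1/\Delta))}$, even as $n\to\infty$. The main tool is a signed statistic that imitates resetting the autoregression while holding the hidden regime fixed.
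\end{abstract}

\section{Introduction}

\subsection{Overview of the literature}

A Markov Switching Non-linear Autoregressive (MS-NAR) process moves according to one of $m$ regression functions, and an unobserved Markov chain decides which one. Such models have been standard in econometrics since Hamilton \cite{Ham}. Their parametric likelihood theory was established by Douc, Moulines and Ryd\'en \cite{DMR}.

Ferm\'in, R\'ios and Rodr\'iguez \cite{FRR1,FRR2} study the non-parametric problem. They analyse the Nadaraya-Watson estimator when the regimes are observed. For hidden regimes they propose a Robbins-Monro algorithm that restores the chain by simulation, and they study its fluctuations as the number of iterations grows. In \cite[Section 4]{FRR2} they report that the procedure becomes sensitive to its starting point and bandwidth when $m$ is large, and they attribute this to a curse of dimensionality. They also raise the problem of estimating $m$. We ask how much of this difficulty belongs to the model itself.

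Existing theory does not answer this question. Identifiability results such as \cite{AHL,Bal,FRR1} are qualitative. For hidden Markov models (HMMs), which have no autoregressive feedback, De Castro, Gassiat and Lacour \cite{DGL} and Leh\'ericy \cite{Leh} obtain minimax rates up to logarithms, for a fixed number of states with linearly independent emissions. Abraham, Gassiat and Naulet \cite{AGN} determine the role of the separation for two states. For Gaussian HMMs seen over a fixed horizon, Pham \textit{et al.} \cite{Pham} obtain factors that are exponential in the number of nearby states.

Spectral algorithms for HMMs \cite{AHK,HKZ} have polynomial cost when the emission and transition matrices are well conditioned. The condition on the emissions has been relaxed for random or randomly perturbed models with sparse transitions \cite{BCPV,SKLV}, and \cite{SKLV} gives a super-polynomial lower bound for some dense ones. Work on mixtures of dynamical systems \cite{CP,KTT} uses trajectories along which the regime is known to be constant.

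\subsection{Contributions}

We work under the stability, noise, persistence and separation conditions of Section \ref{s2}. The number $M$ bounds the inverse stationary probabilities, the mixing time and the H\"older norms, and $\Delta$ bounds from below the distance between two regression functions. No quantitative linear independence is assumed. For a fixed, sufficiently small bound on the switching probability, for small $\Delta$ and for $M\ge1/\Delta$, we prove that the minimax squared risk $\mathcal R_n$ satisfies
\begin{equation}\label{main}
M^{c/(\Delta\log(1/\Delta))}\ \le\ \liminf_{n\to\infty}n^{\frac{2\beta}{2\beta+1}}\mathcal R_n\ \le\ \sup_{n\ge1}n^{\frac{2\beta}{2\beta+1}}\mathcal R_n\ \le\ M^{C/\Delta}.
\end{equation}
At fixed separation, the cost of many hidden regimes is therefore polynomial in $M$, and the degree of the polynomial is of order $1/\Delta$ up to a logarithm. The upper bound is attained in polynomial time by an estimator that also finds $m$ and the transition matrix. It covers models in which restoring the regimes is impossible (Remark \ref{fano}).

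The estimator of $r=(r_1,\dots,r_m)^T$ has the form
\[
\hat r(y)=\hat G(y)^{-1}\,\frac1{Nh}\sum_kK\Big(\frac{y-Y_k}h\Big)Y_{k+1}F^-_{k-1},
\]
where the sum has $N$ terms. The vector $F^-_{k-1}$ is computed from a short stretch of the past and replaces the unobserved indicators of $X_{k+1}$.

The main obstacle to constructing $F^-$ is the feedback. Successive observations need not share a regime, and the point $Y_k$ at which one regime is observed was produced by earlier ones. Theorem \ref{reset} removes both effects. It shows that the moments of $L$ independent transitions of one regime, each started from a uniform design point, can be estimated from the trajectory at a cost exponential only in $L$. An order $L$ proportional to $\Delta^{-1}\log M$ suffices. High accuracy is expensive in this construction, so we use it only at an accuracy independent of $n$. We then remove the remaining bias by calibrating $F^-$ against the distant future. The calibration matrix $G$ is as smooth as the noise density, and so can be estimated faster than $r$.

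Several ingredients come from earlier work. The iterated projection of moment tensors in Step P is due to Li and Liu \cite{LL}, in the general form of Diakonikolas and Kane \cite{DK}. Diagonalizing moments between past and future is the method of \cite{AHK,HS}. Cancelling an unwanted effect by signed combinations of experiments that contain more of it is the idea behind simulation-extrapolation \cite{CS} and zero-noise extrapolation \cite{TBG}. The lower bound uses moment matching in logarithmic dimension, as Regev and Vijayaraghavan \cite{RV} do for Gaussian mixtures.

Section \ref{s2} gives the conditions and their first consequences. Section \ref{s3} states the theorems and defines the estimator. Section \ref{s4} discusses limitations, and Section \ref{s5} contains the proofs.

\section{Preliminary}\label{s2}

We observe $Y_{0:n}=(Y_0,\dots,Y_n)$ from the stationary solution of
\begin{equation}\label{model}
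Y_k=r_{X_k}(Y_{k-1})+e_k,\qquad k\in\mathbb Z.
\end{equation}
Here $X$ is an irreducible Markov chain on $\{1,\dots,m\}$ with transition matrix $A=(a_{ij})$ and invariant law $\mu$. The $e_k$ are i.i.d.\ with density $\Phi$ and are independent of $X$.

\subsection{Stability, persistence and regularity}

Fix $\beta>0$, $\rho\in(0,1)$, $B\ge1$ and a positive continuous function $\Phi_0$. We call these the \emph{structural constants}, and we put $s=\lfloor\beta\rfloor+1$. Let $M\ge2$ be an integer.

\begin{enumerate}
\item[\bf E1] The $r_i$ are continuous and $|r_i(y)|\le\rho|y|+B$ on $\R$.
\item[\bf E2] $\E e_1=0$ and $\Phi_0(e)\le\Phi(e)\le B\exp(-|e|/B)$ on $\R$. The density $\Phi$ has $s$ continuous derivatives, each bounded by $B$.
\item[\bf E3] $a_{ii}\ge1-\varepsilon$ for every $i$.
\item[\bf R1] $\mu_i\ge1/M$ for every $i$, and $A^M-\one\mu^T$ has norm at most $1/2$ on $L^2(\mu)$.
\item[\bf R2] Each $r_i$ has $\beta$-H\"older norm at most $M$ on $[-1,2]$.
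\end{enumerate}

The stationary solution exists and is unique by \cite{YA}. Condition R1 implies $m\le M$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the structural constants and may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector or tensor.

\subsection{Transition operator and mixing}

The process $Z_k=(X_{k+1},Y_k)$ is a Markov chain. Let $\Pi$ be its stationary law and $Q$ its transition operator:
\[
Qf(i,y)=\int\Phi(y'-r_i(y))\sum_ja_{ij}f(j,y')\,dy'.
\]
Put $\alpha=1/(4B)$, $\omega(y)=\alpha e^{-2\alpha|y|}$ and $\cH=L^2(\mu\otimes\omega)$. We identify $\R^m$ with the subspace $\cH_0$ of functions that do not depend on $y$. Matrices act on $\cH$ through the variable $i$. In particular, $Q=A$ on $\cH_0$. Define $D_y:\cH_0\to\cH$ by $(D_yf)(i,x)=\Phi(y-r_i(x))f_i$. Then $\|D_y\|\le B$ and $\|D_y-D_{y'}\|\le B|y-y'|$.

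\begin{lema}\label{oper}
There are $\varepsilon_1\in(0,1/4]$, $k_0\in\mathbb N$ and $\vartheta<1$, depending only on the structural constants, such that E1--E3 with $\varepsilon\le\varepsilon_1$ imply the following.
\begin{itemize}
\item[i)] The density of $\Pi$ with respect to $\mu\otimes\omega$ is positive and at most $C$. Moreover $\|Q\|\le C$ and $\|I-A\|\le2\varepsilon$.
\item[ii)] The operator $R=Q^{k_0}$ satisfies $\|R-R^2\|\le1/8$, and
\begin{equation}\label{P}
P=\tfrac12I+(R-\tfrac12I)\sum_{j\ge0}\binom{2j}j(R-R^2)^j
\end{equation}
is a projection with range $\cH_0$. It satisfies $\|P\|\le C$ and $\|Q^k-A^kP\|\le C2^{-k/k_0}$ for all $k\ge0$.
\item[iii)] The matrix $S(y)=PD_yA$ is $C$-Lipschitz in $y$, and $\|I-S(y)/B\|\le\vartheta$ for $y\in[0,1]$.
\end{itemize}
\end{lema}

From now on $\varepsilon\le\varepsilon_1$, except in Theorem \ref{lower} and the remarks that follow it.

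\begin{lema}\label{mix}
Assume E1--E3 and R1.
\begin{itemize}
\item[i)] $\int\|Q^k(z,\cdot)-\Pi\|_{TV}\,\Pi(dz)\le C\sqrt M\,2^{-k/(CM)}$ for $k\ge1$.
\item[ii)] If $U=U(Y_{0:t})$ is real and $\E(U^2\mid Z_0)\le b$, then the average of $N$ consecutive time shifts of $U$ has variance at most $C(t+M)b/N$.
\end{itemize}
\end{lema}

\subsection{Identifiability}

We estimate the regression functions on $[0,1]$ and require only that they differ there. Let $0<\Delta\le1$.
\begin{enumerate}
\item[\bf I1] $\|r_i-r_j\|_{L^2[0,1]}\ge\Delta$ whenever $i\ne j$.
\end{enumerate}
Throughout, $\Lambda$ denotes a quantity of the form $M^{C/\Delta}$, which may change from line to line.

For an integer $\nu\ge2$, divide $[0,1)\times[-\nu,\nu)$ into $d=2\nu^3$ squares of side $1/\nu$. Let $\phi_1,\dots,\phi_d$ be their indicators multiplied by $\nu$. They are orthonormal in $L^2(\R^2)$. Put $\phi_0(y,y')=\one_{[0,1)}(y)$, $\phi=(\phi_0,\dots,\phi_d)^T$ and
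\[
\theta_i=\int_0^1\!\!\int\phi(y,y')\,\Phi(y'-r_i(y))\,dy'dy\in\R^{d+1}.
\]
Then $\theta_{i0}=1$ and $|\theta_i|^2\le1+B$.

\begin{lema}\label{ident}
Assume E1, E2, R2 and I1. One can choose $\nu\le\Lambda$, an integer $\ell\le C\Delta^{-1}\log M$ and $\sigma\ge1/\Lambda$, depending only on $M$, $\Delta$ and the structural constants, such that $|\theta_i-\theta_j|\ge c\Delta$ for $i\ne j$ and
\[
\Big|\sum_jx_j\theta_j^{\otimes\ell}\Big|\ge\sigma|x|\qquad\text{for all }x\in\R^m.
\]
\end{lema}

\section{Main results}\label{s3}

\subsection{The minimax risk}

Let $\mathcal P(M,\Delta,\varepsilon)$ be the class of all $(m,A,r,\Phi)$ that satisfy E1--E3, R1--R2 and I1. The loss of an estimator $(\hat m,\hat A,\hat r)$ is $\mathcal L=1$ if $\hat m\ne m$. Otherwise it is
\[
\mathcal L=1\wedge\min_\pi\Big\{\max_i\|\hat r_{\pi(i)}-r_i\|_{L^2[0,1]}^2+\max_{i,j}|\hat a_{\pi(i)\pi(j)}-a_{ij}|^2\Big\},
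\]
where $\pi$ runs over the permutations of the labels. The minimax risk $\mathcal R_n(M,\Delta,\varepsilon)$ is the infimum of $\sup_{\mathcal P(M,\Delta,\varepsilon)}\E\mathcal L$ over all estimators based on $Y_{0:n}$, possibly randomized.

\begin{teor}\label{upper}
There are $\varepsilon_0>0$ and $C<\infty$, depending only on the structural constants, such that for all $M\ge2$, $0<\Delta\le1$ and $n\ge1$ the randomized estimator of Section \ref{est} satisfies
\[
\sup_{\mathcal P(M,\Delta,\varepsilon_0)}\E\mathcal L\le M^{C/\Delta}\,n^{-2\beta/(2\beta+1)}.
\]
It uses only $Y_{0:n}$, $M$, $\Delta$ and the structural constants. Computing $\hat m$, $\hat A$ and $\hat r(y)$ at a given point takes at most $M^{C/\Delta}n^2$ operations.
\end{teor}

Operations are counted in real arithmetic, and a spectral decomposition is charged a polynomial in the size of the matrix.

\begin{teor}\label{lower}
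Suppose that $B$ and $\Phi_0$ are such that the standard Gaussian density satisfies E2. For each $\varepsilon\in(0,1/2]$ there are $c,\Delta_0>0$, depending only on $\varepsilon$ and $\beta$, such that for $\Delta\le\Delta_0$ and $M\ge1/\Delta$,
\[
\liminf_{n\to\infty}n^{2\beta/(2\beta+1)}\,\mathcal R_n(M,\Delta,\varepsilon)\ge M^{c/(\Delta\log(1/\Delta))}.
\]
The bound holds on a subclass in which $m$, $A$ and $\Phi$ are known.
\end{teor}

Together these give \eqref{main} for every fixed $\varepsilon\le\varepsilon_0$.

\begin{rem}\label{fano}
The class contains models whose regimes cannot be restored. In the unperturbed model from the proof of Theorem \ref{lower}, $m\ge\sqrt M$, the noise is standard Gaussian, $r_i^2\le\varepsilon/4$, and the regime is redrawn uniformly with probability $\varepsilon$ at each step. A segment of length $t$ between redraws carries information at most $\varepsilon t/8$ about its regime, and the segment containing a given time has mean length at most $2/\varepsilon$. By Fano's inequality, any guess of $X_k$ is correct with probability at most $1/\log m$, even if the parameters and the redrawing times are known.
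\end{rem}

\begin{rem}
Theorem \ref{upper} fails with $\varepsilon_0=1/2$. Take $m=2$, $a_{ij}=1/2$, and let $r_1=-r_2$ be a sum of two bumps with disjoint supports. Changing the sign of one bump leaves the law of $Y$ unchanged.
\end{rem}

\subsection{Resetting the autoregression}

We build statistics from \emph{words} in the letters $Q$, $\one_I$ and $Q_\phi$. Here $\one_I$ is multiplication by the indicator of a dyadic interval $I\subset[0,1)$, and $Q_\phi$ is the family of operators
\[
Q_{\phi_u}f(z)=\E[\phi_u(Y_0,Y_1)f(Z_1)\mid Z_0=z],\qquad 0\le u\le d.
\]
We require each $Q_\phi$ to be immediately preceded by $Q\one_I$ for some $I$. The \emph{order} $L$ of a word $w$ is its number of letters $Q_\phi$. Its \emph{duration} $t_w$ is its number of letters $Q$ or $Q_\phi$.

Read $w$ from left to right, starting at time $t=0$. A letter $\one_I$ contributes the factor $\one_I(Y_t)$, a letter $Q_\phi$ contributes the tensor factor $\phi(Y_t,Y_{t+1})$, and both $Q$ and $Q_\phi$ advance $t$ by one. The result is an elementary tensor $\xi_w(Y_{0:t_w})\in(\R^{d+1})^{\otimes L}$. By the Markov property, the product of the letters is the operator $f\mapsto\E[\xi_wf(Z_{t_w})\mid Z_0=\cdot\,]$.

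A \emph{scheme} is a finite formal sum $\mathsf T=\sum c_ww$ of words of the same order. Its \emph{size} is $\sum\max(1,|c_w|)2^{|w|}$, where $|w|$ is the number of letters. Size is subadditive and submultiplicative. We also write $\mathsf T$ for the operator of the scheme. Its forward and backward statistics at time $k$ are
\[
\Xi_k^+=\sum c_w\xi_w(Y_{k:k+t_w}),\qquad \Xi_k^-=\sum c_w\xi_w(Y_{k-t_w:k}).
\]
They satisfy
\begin{equation}\label{dual}
\E[\Xi_k^+\mid Z_k]=(\mathsf T\one)(Z_k),\qquad \E[\Xi_k^-f(Z_k)]=\Pi\,\mathsf Tf.
\end{equation}
An operator of order $L$ is a family $T=(T_u)$ indexed by $u\in\{0,\dots,d\}^L$. We use the norm $\|T\|^2=\sup_{\|f\|\le1}\sum_u\|T_uf\|^2$, which is submultiplicative for the product $(TT')_{uu'}=T_uT'_{u'}$. For a tensor $x$, the operator $\langle x,T\rangle=\sum x_uT_u$ has norm at most $|x|\|T\|$.

\begin{teor}\label{reset}
Assume E1--E3 with $\varepsilon\le\varepsilon_1$. For all integers $L,p\ge1$ there is a scheme $\mathsf T$ of order $L$ and size at most $C^{L+p}$ with the following properties for every unit tensor $x$.
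\begin{itemize}
\item[i)] $\big\|\langle x,\mathsf T\rangle-\diag_i\big(\langle x,\theta_i^{\otimes L}\rangle\big)P\big\|\le2^{-p}$.
\item[ii)] The second moment of $\langle x,\Xi_k^\pm\rangle$, given the chain $Z$ up to the start of the statistic's time window, is at most $C^{L+p}$.
\end{itemize}
The scheme is constructed in $C^{L+p}$ operations from the structural constants alone. The constant $C$ does not depend on $m$ or $d$.
\end{teor}

By i), $\E\Xi_k^+$ lies within $C2^{-p}$ of $\sum_i\mu_i\theta_i^{\otimes L}$. This is the moment tensor of an experiment in which the regime is held fixed and the process is reset $L$ times to an independent uniform point of $[0,1]$.

The proof rests on a closure property. For $\kappa\ge1$, call a model-dependent operator $T$ \emph{$\kappa$-accessible} if $\|T\|\le\kappa$ and there are schemes $\mathsf T_p$, $p\ge0$, the same for all models, of size at most $\kappa^{p+1}$ and with $\|\mathsf T_p-T\|\le\kappa2^{-p}$.

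\begin{lema}\label{closure}
In this lemma $C$ depends only on $\kappa$ and $\lambda$.
\begin{itemize}
\item[i)] If $T_1,\dots,T_L$ are $\kappa$-accessible, then for each $p\ge0$ some scheme of size at most $C^{L+p}$ lies within $2^{-p}$ of $T_1\cdots T_L$.
\item[ii)] Let $T$ be $\kappa$-accessible of order $0$, with $\|T^j\|\le\kappa\lambda^j$ for all $j$ and some $\lambda<1$. For any fixed numbers $|c_j|\le1$, the operator $\sum_{j\ge0}c_jT^j$ is $C$-accessible.
\end{itemize}
\end{lema}

\subsection{The estimator}\label{est}

Take $\nu,\ell,\sigma$ from Lemma \ref{ident} and put
\[
\zeta=\frac{\sigma^2}{8M^2\ell(1+B)^\ell},\qquad p=\lceil C_1\Delta^{-1}\log M\rceil,\qquad \tau=\lceil k_0\log_2n\rceil,
\]
where $C_1$ is a sufficiently large constant. All statistics $\Xi^\pm$ below come from Theorem \ref{reset} with this $p$. Let $K$ be a bounded kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,s-1$. Put $K_h(y)=K(y/h)/h$, $h=n^{-1/(2\beta+1)}$ and $h_1=n^{-1/(2s+1)}$.

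Suppose that $\hat H$ estimates a matrix $H$ for which a bound $\|H^{-1}\|\le\lambda$ is known. We put $\hat H^\dagger=\hat H^{-1}$ if this inverse exists and has norm at most $2\lambda$, and $\hat H^\dagger=0$ otherwise. In the second case $\|\hat H-H\|\ge1/(2\lambda)$. Hence in both cases
\begin{equation}\label{dagger}
\|\hat H^\dagger\|\le2\lambda,\qquad\|\hat H^\dagger-H^{-1}\|\le2\lambda^2\|\hat H-H\|.
\end{equation}
Lemma \ref{moments} supplies the bounds $\lambda$. Matrix norms in this subsection and in its proofs are Euclidean. They differ from the $L^2(\mu)$ operator norms by a factor of at most $\sqrt M$.

\begin{description}
\item[Step 0.] Select $\ell+2$ blocks of $\lfloor n/(2\ell+4)\rfloor$ consecutive observations, separated by gaps of the same length. For a statistic $U$, let $\mathbb P_j[U]$ be the average of those time shifts of $U$ that fit inside block $j$.

\item[Step P.] (Projection.) Put $U_0=1$. For $k=1,\dots,\ell$, let $V_k=U_{k-1}\otimes I_{d+1}$. Read the statistic $\Xi_0^+$ of order $2k$ as a square matrix, and let $\hat H_k$ be the symmetric part of $\mathbb P_k[V_k\Xi_0^+V_k^T]$. The rows of $U_k$ are the vectors $x^TV_k$, where $x$ runs over orthonormal eigenvectors of $\hat H_k$ with eigenvalue greater than $\zeta$. Let $\hat m$ be the number of rows of $U_\ell$. With the statistics of order $\ell$, define $F_k^\pm=U_\ell\Xi_k^\pm\in\R^{\hat m}$.

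\item[Step C.] (Calibration.) For $y\in[0,1]$ and $1\le u\le d$, put
\begin{align*}
\hat T(y)&=\mathbb P_{\ell+1}\big[K_{h_1}(y-Y_0)F_{-1}^-(F_\tau^+)^T\big],\\
\hat J_u&=\mathbb P_{\ell+2}\big[\phi_u(Y_0,Y_1)\,\hat T^\dagger(Y_0)F_{-1}^-(F_\tau^+)^T\big],\\
\hat\gamma&=\mathbb P_{\ell+2}\big[\one_{[0,1)}(Y_0)\,\hat T^\dagger(Y_0)F_{-1}^-\big].
\end{align*}
Draw $\lceil\log_2n\rceil$ independent uniform unit vectors $g\in\R^d$. Keep the one that maximizes the smallest distance between two eigenvalues of $\sum_ug_u\hat J_u$. Let $\hat P_1,\dots,\hat P_{\hat m}$ be the spectral projectors of that matrix. Put $\hat W=[\hat P_1\hat\gamma,\dots,\hat P_{\hat m}\hat\gamma]$ and $\hat G(y)=\hat T(y)\hat W$.

\item[Step E.] (Estimation.) Define $\hat T_1$ as $\hat T$, with $\tau+1$ in place of $\tau$. Return $\hat m$ and
\[
\hat r(y)=\hat G^\dagger(y)\,\mathbb P_{\ell+1}\big[K_h(y-Y_0)Y_1F_{-1}^-\big],\qquad \hat A=\hat G^\dagger(0)\hat T_1(0)\hat W.
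\]
\end{description}

The algorithm stops with an arbitrary output if a block is too short, if some $U_k$ has no rows or more than $M$ rows, or if the selected eigenvalues are not real and simple. The matrices $U_k$ are never stored. Each $\xi_w$ is an elementary tensor, so $U_k$ is applied to it one factor at a time, using the eigenvectors of $\hat H_1,\dots,\hat H_k$.

In the next two lemmas the model belongs to $\mathcal P(M,\Delta,\varepsilon)$.

\begin{lema}\label{proj}
Suppose that the blocks are independent stationary trajectories. Outside an event of probability at most $\Lambda/n$, we have $\hat m=m$, and $\Theta=U_\ell[\theta_1^{\otimes\ell},\dots,\theta_m^{\otimes\ell}]$ satisfies $\|\Theta^{-1}\|\le2/\sigma$.
\end{lema}

\begin{lema}\label{moments}
Fix a value of $U_\ell$ with the properties in Lemma \ref{proj}. There are $m\times m$ matrices $G(y)$ and $\Gamma$ such that the following hold.
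\begin{itemize}
\item[i)] $\E[F_{-1}^-;\,X_1=j,\ Y_0\in dy]=G_{\cdot j}(y)\,dy$. The function $G$ and its first $s$ derivatives are bounded by $\Lambda$, and $\|G(y)^{-1}\|\le\Lambda$ on $[0,1]$.
\item[ii)] $\|\Gamma\|\le\Lambda$ and $\|\Gamma^{-1}\|\le\Lambda n^{C\varepsilon}$.
\item[iii)] For bounded $g$, put $\bar g_j(y)=\int g(y,y')\Phi(y'-r_j(y))dy'$. Uniformly for $y\in[-1,2]$,
\[
\E\big[g(Y_0,Y_1)F_{-1}^-(F_\tau^+)^T;\,Y_0\in dy\big]=\big\{G(y)\diag(\bar g(y))\Gamma+O(\Lambda\|g\|_\infty/n)\big\}dy.
\]
The same holds with $\tau+1$ and $A\Gamma$ in place of $\tau$ and $\Gamma$.
\end{itemize}
\end{lema}

\section{Discussion, limitations and perspectives}\label{s4}

\paragraph{Persistence.} Condition E3 asks that a regime last longer than the memory of its own autoregression. This separates the two time scales in Lemma \ref{oper}, and it keeps the factor $n^{C\varepsilon}$ in Lemma \ref{moments} small. It does not ask that a regime last long enough to be recognized. We have not determined the largest admissible $\varepsilon_0$. Regimes that are individually explosive, which \cite{FRR2,YA} allow, are not covered.

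\paragraph{Influence of the number of regimes.} The two exponents in \eqref{main} differ by a factor $\log(1/\Delta)$, and we do not close this gap. Their sharp dependence on $\varepsilon$ also remains open.

\paragraph{Implementation.} The constants given by the proofs are large, and the procedure takes $M$, $\Delta$ and the structural constants as inputs. We make no claim about its numerical performance. Step E is linear once $\hat G$ is known, so it is a natural place to introduce a data-driven bandwidth.

\section{The proofs}\label{s5}

\noindent{\bf Proof of Lemma \ref{oper}.}
Iterating E1 and using stationarity gives
\[
|r_{X_0}(Y_{-1})|\le B+\sum_{j\ge1}\rho^j(B+|e_{-j}|)\quad\text{a.s.}
\]
The right side is independent of $X$. By E2 and Jensen's inequality, its exponential moment of order $2\alpha$ is at most $C$. Also $\Phi(y-x)\le Ce^{2\alpha|x|}\omega(y)$. Hence the density $\E[\one_{X_1=i}\Phi(y-r_{X_0}(Y_{-1}))]$ of $Z_0$ is positive and at most $C\mu_i\omega(y)$.

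Put $v(y)=e^{\alpha\rho|y|}$, which belongs to $L^2(\omega)$. The same bound on $\Phi$ gives
\begin{equation}\label{smooth}
\int\Phi(y'-r_i(y))f(y')^2dy'\le Cv(y)^2\|f\|_{L^2(\omega)}^2.
\end{equation}
Let $N_i$ be the Markov kernel with density $\Phi(y'-r_i(y))$, and let $N=\bigoplus_iN_i$. Then $Q=NA$. By \eqref{smooth}, $|N_if|\le Cv\|f\|$, so $\|N\|\le C$. A stochastic matrix that preserves $\mu$ is a contraction of $L^2(\mu)$. By E3, $A=(1-\varepsilon)I+\varepsilon A'$ for such a matrix $A'$. This proves i).

We use Harris' theorem in the form proved in \cite{HM}. Suppose that a kernel $N_i$ satisfies $N_iv\le v/2+b$ with $v\ge1$, and that for $v(y)\le5b$ the laws $N_i(y,\cdot)$ dominate a common measure of mass $c>0$. Then $N_i$ has a unique invariant law $\pi_i$, with $\pi_iv\le2b$, and
\[
|N_i^kf-\pi_if|\le C\lambda^kv\,\sup(|f|/v),
\]
where $C$ and $\lambda<1$ depend only on $b$ and $c$.

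Here $N_iv(y)\le Ce^{\alpha\rho^2|y|}$ gives the drift condition, and $\Phi\ge\Phi_0$ gives the minorization. Define $P_0f(i,y)=\pi_if(i,\cdot)$. This is a projection onto $\cH_0$. Using \eqref{smooth} for the first step, we obtain $\|P_0\|\le C$ and $\|N^k-P_0\|\le C\lambda^k$. Since $\pi_i\{v\le4b\}\ge1/2$, the density $\pi_i(y)=\int\Phi(y-r_i(x))\pi_i(dx)$ lies in $[c_0,B]$ on $[0,1]$, for a constant $c_0>0$.

Let $\eta>0$ be a small constant. Choose $k_0$, and then $\varepsilon_1\le\eta$, so that $\|R-P_0\|\le\eta$. Then $\|R-R^2\|\le C\eta\le1/8$, where $C$ does not depend on $\eta$. The series in \eqref{P} equals $(I-4(R-R^2))^{-1/2}$, and $(R-\frac12I)^2=\frac14(I-4(R-R^2))$. Hence $(P-\frac12I)^2=\frac14I$, that is, $P^2=P$. Moreover $\|P-R\|$ and $\|P-P_0\|$ are at most $C\eta\le1/2$.

Each of $P$ and $P_0$ is therefore injective on the range of the other, so $P$ has rank $m$. As a limit of polynomials in $Q$, the operator $P$ commutes with $Q$ and maps $\cH_0$ into itself. It is injective there, so its range is $\cH_0$. Thus $Q^kP=A^kP$. Finally, $R^j(I-P)=(R-P)^j(I-P)$ has norm at most $C2^{-j}$. This proves ii).

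The Lipschitz property of $S$ follows from that of $D_y$. Since $P_0D_y=\diag(\pi_i(y))$, we have $\|S(y)-\diag(\pi_i(y))\|\le C\eta\le c_0/2$ for $\eta$ small. This proves iii) with $\vartheta=1-c_0/(2B)$. \cqd

\noindent{\bf Proof of Lemma \ref{mix}.}
Letting $k\to\infty$ in $\Pi=\Pi Q^k$ and using Lemma \ref{oper} gives $\Pi=\mu^TP$. By R1,
\begin{equation}\label{gap}
\|Q^k-\one\Pi\|\le C2^{-k/k_0}+C\|A^k-\one\mu^T\|\le C2^{-k/(CM)}.
\end{equation}
By \eqref{smooth}, $|Qf(i,y)|\le C\sqrt Mv(y)\|f\|$. Apply this to $Q^{k-1}f-\Pi f$, take the supremum over $|f|\le1$, and integrate against $\Pi$. This gives i).

For ii), the covariances at lags $k\le t$ are at most $b$. Let $f(Z_0)=\E(U\mid Z_0)$, so that $|f|\le\sqrt b$. At a lag $k>t$ the covariance is $\E[U\,(Q^{k-t}f-\Pi f)(Z_t)]$. By Cauchy-Schwarz, Lemma \ref{oper} i) and \eqref{gap}, its modulus is at most $Cb2^{-(k-t)/(CM)}$. Summing over $k$ proves ii). \cqd

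\noindent{\bf Proof of Lemma \ref{ident}.}
Let $p_i(y,y')=\one_{[0,1)}(y)\Phi(y'-r_i(y))$. In $L^2(\R^2)$ all the $p_i$ have the same squared norm $b=\|\Phi\|_2^2\in[c,B]$. The Fourier transform of $\Phi$ has modulus at least $1/2$ on a fixed neighbourhood of $0$, because $\E|e_1|\le C$. Plancherel's identity then gives $\|\Phi(\cdot-x)-\Phi\|_2\ge c|x|$ for $|x|\le2(1+B)$. So $\|p_i-p_j\|\ge\delta:=c\Delta$ for $i\ne j$. We decrease $c$ so that $\delta^2\le b$.

Let $\bar p_i$ be the projection of $p_i$ on the span of $\phi_1,\dots,\phi_d$. Its coordinates are $\theta_{i1},\dots,\theta_{id}$. Then
\[
\|p_i-\bar p_i\|_2^2\le2\|p_i-\bar p_i\|_\infty\le C\big(M\nu^{-(\beta\wedge1)}+e^{-\nu/B}\big).
\]
For some $\nu\le(M/\Delta)^C\le\Lambda$ this is at most $\delta^2/16$. Hence $|\theta_i-\theta_j|\ge\delta/2$, $\|\bar p_i\|^2\ge b-\delta^2/16$, and $0\le\langle\bar p_i,\bar p_j\rangle\le b-7\delta^2/16$ for $j\ne i$. So there is a linear form $t_i$ on $\R^{d+1}$, of norm at most $C$, with
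\[
t_i(\theta_j)=\frac{\langle\bar p_i,\bar p_j\rangle}{\|\bar p_i\|^2},\qquad t_i(\theta_i)=1,\qquad 0\le t_i(\theta_j)\le1-\eta\quad(j\ne i),\qquad\eta=\frac{3\delta^2}{8B}.
\]

The Chebyshev polynomial $\mathcal C_\ell$ is bounded by $1$ on $[0,1]$. The absolute values of its coefficients sum to at most $3^\ell$, and $\mathcal C_\ell(1/(1-\eta))\ge\frac12(1+\sqrt{2\eta})^\ell$. The last quantity exceeds $2M$ for some $\ell\le C\Delta^{-1}\log M$. Consider the polynomial
\[
\theta\mapsto\mathcal C_\ell\big(t_i(\theta)/(1-\eta)\big)\big/\mathcal C_\ell\big(1/(1-\eta)\big),
\]
and make it homogeneous by means of the coordinate $\theta_{j0}=1$. We obtain a tensor $z_i$ with $|z_i|\le C^\ell$, $\langle z_i,\theta_i^{\otimes\ell}\rangle=1$ and $|\langle z_i,\theta_j^{\otimes\ell}\rangle|\le1/(2M)$ for $j\ne i$. If $i$ maximizes $|x_i|$, then
\[
C^\ell\Big|\sum_jx_j\theta_j^{\otimes\ell}\Big|\ge\frac{|x_i|}2\ge\frac{|x|}{2\sqrt M}.
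\]
We may thus take $\sigma=C^{-\ell}/(2\sqrt M)$. \cqd

\noindent{\bf Proof of Lemma \ref{closure}.}
Write $T_l=\sum_{q\ge0}(\mathsf T_{l,q}-\mathsf T_{l,q-1})$, with $\mathsf T_{l,-1}=0$. The $q$-th term has norm at most $3\kappa2^{-q}$ and size at most $2\kappa^{q+1}$. Expand the product and keep the terms with $q_1+\dots+q_L\le N$. The discarded terms have total norm at most
\[
2^{-N/2}\Big(3\kappa\sum_{q\ge0}2^{-q/2}\Big)^L\le2^{-N/2}(11\kappa)^L.
\]
There are at most $2^{N+L}$ retained terms, each of size at most $2^L\kappa^{N+L}$. Taking $N=\lceil2p+2L\log_2(11\kappa)\rceil$ proves i).

For ii), truncate the series at $j\le C(p+1)$, so that the remainder is at most $2^{-p}$. Approximate each $T^j$ within $2^{-p-j}$ by i). The total error is at most $3\cdot2^{-p}$, and the total size is at most $C^{p+1}$. \cqd

\noindent{\bf Proof of Theorem \ref{reset}.}
Here ``accessible'' means $C$-accessible.

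\medskip\noindent\textbf{Step 1: forgetting the position.}
The operator $P$ is accessible, by \eqref{P} and Lemma \ref{closure} applied to $T=4(R-R^2)$. Next, $(P-QP)^jP=(I-A)^jP$ has norm at most $C2^{-j}$. Hence $A^{-1}P=\sum_j(P-QP)^jP$ is accessible.

\medskip\noindent\textbf{Step 2: inverting the design density.}
For $f\in\cH$ we have
\begin{equation}\label{QI}
Q\one_If=\int_ID_yAf(\cdot,y)\,dy,\qquad\text{and so}\qquad PQ\one_IP=\Big(\int_IS(y)\,dy\Big)P.
\end{equation}
Fix $y\in[0,1)$. Let $I$ be the dyadic interval of length $2^{-p}$ that contains $y$, and let $\mathsf P_p$ be the schemes for $P$. Since $S$ is Lipschitz, the scheme $2^p\,\mathsf P_{2p}Q\one_I\mathsf P_{2p}$ lies within $C2^{-p}$ of $S(y)P$. Its size is at most $C^{p+1}$. So $S(y)P$ is accessible, uniformly in $y$.

By Lemma \ref{oper} iii), the $j$-th power of $P-S(y)P/B$ has norm at most $C\vartheta^j$. Therefore
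\[
S(y)^{-1}P=B^{-1}\sum_{j\ge0}\big(P-S(y)P/B\big)^jP
\]
is accessible, uniformly in $y$. Denote its schemes by $\mathsf S_{y,p}$.

\medskip\noindent\textbf{Step 3: one transition from a uniform point.}
Define an operator $\mathcal M$ of order one, with values in $\cH_0$, by
\[
\mathcal M_uf=\int_0^1\!\!\int\phi_u(y,y')\,b_f(y,y')\,dy'dy,\qquad b_f(y,y')_i=\Phi(y'-r_i(y))\,(Af)(i,y').
\]
By \eqref{smooth},
\begin{equation}\label{bf}
\int_0^1\!\!\int\|b_f\|^2dy'dy\le C\|f\|^2,\qquad\sup_{y\in[0,1]}\Big\|\int b_f(y,y')\,dy'\Big\|\le C\|f\|.
\end{equation}
Let $y_I$ be the left endpoint of $I$, and consider the scheme
\[
\mathsf M_p=\sum_{|I|=2^{-p}}\mathsf S_{y_I,p}\,Q\,\one_I\,Q_\phi.
\]
Its size is at most $C^{p+1}$. By \eqref{QI},
\[
(\mathsf M_p-\mathcal M)_uf=\int_0^1\!\!\int\phi_u(y,y')\,E(y)b_f(y,y')\,dy'dy,\qquad E(y)=\mathsf S_{y_I,p}D_yA-\mathrm{Id}\quad(y\in I).
\]
The map $E(y):\cH_0\to\cH$ lies within $C2^{-p}$ of $S(y_I)^{-1}S(y)-\mathrm{Id}$. Hence $\|E(y)\|\le C2^{-p}$.

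For $u\ge1$ use Bessel's inequality for $\cH$-valued functions and the first bound in \eqref{bf}. For $u=0$ use the second bound. We obtain
\[
\sum_{u=0}^d\|(\mathsf M_p-\mathcal M)_uf\|^2\le C4^{-p}\|f\|^2,
\]
with no dependence on $d$. The same argument gives $\|\mathcal M\|\le C$. So $\mathcal M$ is accessible.

\medskip\noindent\textbf{Step 4: repetition.}
On $\cH_0$ we have $\mathcal M_u=\diag_i(\theta_{iu})A$. Hence $\mathcal M_uA^{-1}P=\diag_i(\theta_{iu})P$. Since $P$ is the identity on $\cH_0$,
\[
\big((\mathcal MA^{-1}P)^L\big)_{u_1\dots u_L}=\diag_i(\theta_{iu_1}\cdots\theta_{iu_L})\,P.
\]
Lemma \ref{closure} i), applied to these $2L$ factors, gives the scheme and property i). All the constructions are explicit expansions, whose cost is polynomial in the size bounds.

\medskip\noindent\textbf{Step 5: second moments.}
In a word, the tensor factors $\varphi_l=\phi(Y_{t_l},Y_{t_l+1})$ occur at times with $t_1\ge1$ and $t_{l+1}\ge t_l+2$. Given $Z_{0:t_l-1}$, the earlier factors are known, and the pair $(Y_{t_l},Y_{t_l+1})$ has a density bounded by $B^2$. By orthonormality, for $x\in\R^{d+1}$,
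\[
\E[\langle x,\varphi_l\rangle^2\mid Z_{0:t_l-1}]\le2B^2|x|^2.
\]
For a tensor $x$ with slices $x_{\cdot u}$ in its last index, it follows that
\[
\E[\langle x,\varphi_1\otimes\dots\otimes\varphi_L\rangle^2\mid Z_0]\le2B^2\sum_u\E[\langle x_{\cdot u},\varphi_1\otimes\dots\otimes\varphi_{L-1}\rangle^2\mid Z_0].
\]
The indicator factors are at most one. So by induction, $\E[\langle x,\xi_w\rangle^2\mid Z_0]\le(2B^2)^L|x|^2$. Minkowski's inequality and the bound on the size give ii). \cqd

\noindent{\bf Proof of Lemma \ref{proj}.}
We may assume $n\ge\Lambda$. The rows of $U_k$ and $V_k$ are orthonormal. Put $w_i=V_k\theta_i^{\otimes k}$ and $H_k=\sum_i\mu_iw_iw_i^T$. This matrix has rank at most $m$ and at most $M(d+1)$ rows.

Condition on the earlier blocks. By Theorem \ref{reset} and Lemma \ref{mix}, each entry of $\hat H_k-H_k$ has mean at most $C2^{-p}$ in modulus and variance at most $\Lambda/n$. If $C_1$ is large, then $CM(d+1)2^{-p}\le\zeta/2$. Chebyshev's inequality shows that, outside an event of probability $\Lambda/n$, we have $\|\hat H_k-H_k\|\le\zeta$ at every step reached.

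On this event at most $m$ eigenvalues are kept at each step, by Weyl's inequality. If $x$ is a unit vector in the discarded eigenspace, then $\mu_i\langle x,w_i\rangle^2\le x^TH_kx\le2\zeta$. So the discarded part of $w_i$ has squared norm at most $2M\zeta$. Let $\delta_k$ be the largest squared distance from a tensor $\theta_i^{\otimes k}$ to the row space of $U_k$. Then $\delta_0=0$ and
\[
\delta_k\le(1+B)\delta_{k-1}+2M\zeta,\qquad\text{so}\qquad\delta_k\le2M\zeta\ell(1+B)^\ell=\frac{\sigma^2}{4M}.
\]
In particular no $U_k$ is empty. By Lemma \ref{ident}, $|\Theta x|\ge(\sigma-\sqrt{M\delta_\ell})|x|\ge\sigma|x|/2$ for $x\in\R^m$. As $\Theta$ has at most $m$ rows, it has exactly $m$. \cqd

\noindent{\bf Proof of Lemma \ref{moments}.}
Let $\mathsf T_a$ be the scheme of order $\ell$ contracted with row $a$ of $U_\ell$. By Theorem \ref{reset},
\[
\|\mathsf T_a-\diag(\Theta_{a\cdot})P\|\le2^{-p}.
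\]
By \eqref{dual}, row $a$ of $G(y)$ is the linear form $\Pi\mathsf T_aD_yA$. The functional $\Pi\mathsf T_a$ has norm at most $\Lambda$ on $\cH$, so it is a signed measure of total variation at most $\Lambda$. Differentiating $\Phi$ under the integral bounds $G$ and its first $s$ derivatives. Moreover,
\[
\|G(y)-\Theta\diag(\mu)S(y)\|\le CM2^{-p}.
\]
On $[0,1]$ the inverse of $\Theta\diag(\mu)S(y)$ has norm at most $CM^{3/2}/\sigma$. For $C_1$ large this proves i).

Put $f_a=\mathsf T_a\one$ and $\Gamma=A^\tau[Pf_1,\dots,Pf_m]$. The matrix in brackets lies within $CM2^{-p}$ of $\Theta^T$. Also $\|A^\tau\|\le\sqrt M$ and $\|A^{-\tau}\|\le\sqrt M(1-2\varepsilon)^{-\tau}\le C\sqrt Mn^{C\varepsilon}$. This proves ii).

Given $Z_0=(j,y)$ and the past, the mean of $g(Y_0,Y_1)(F_\tau^+)_a$ is
\[
\int g(y,y')\Phi(y'-r_j(y))\,(AQ^{\tau-1}f_a)(j,y')\,dy'.
\]
By Lemma \ref{oper} ii), $AQ^{\tau-1}f_a$ lies within $\Lambda/n$ of $A^\tau Pf_a$ in $\cH$. By \eqref{smooth}, the integral is $\bar g_j(y)\Gamma_{ja}+O(\Lambda\|g\|_\infty/n)$ on $[-1,2]$. Multiplying by $G_{\cdot j}(y)$ and summing over $j$ gives iii). The argument for $\tau+1$ is the same. \cqd

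\noindent{\bf Proof of Theorem \ref{upper}.}
We run the algorithm with a value $\varepsilon=\varepsilon_0\le\varepsilon_1$, chosen at the end. Until then no constant depends on it. Write $\Lambda_n$ for any quantity of the form $\Lambda n^{C\varepsilon}$, and put $\varrho_n=n^{-2s/(2s+1)}\log n$.

Since $\mathcal L\le1$, we may assume $n\ge\Lambda$. Every average then has at least $n/\Lambda$ terms. By Lemma \ref{mix} i) and the Markov property, the joint law of the blocks lies within $\Lambda/n$ of a product law in total variation. So we may take the blocks to be independent. By Lemma \ref{proj}, at a further cost $\Lambda/n$, we may condition on a value of $U_\ell$ to which Lemma \ref{moments} applies.

\medskip\noindent\textbf{Step 1: the kernel averages.}
Put $T(y)=G(y)\Gamma$, so that $\|T(y)^{-1}\|\le\Lambda_n$ on $[0,1]$. By Lemma \ref{moments}, the bias of $\hat T(y)$ is at most $\Lambda(h_1^s+1/n)$. To bound the second moment of a summand, condition successively on the chain up to time $\tau$, up to time $-1$, and up to the start of the window. Theorem \ref{reset} ii) and $\Phi\le B$ give the bound $\Lambda/h_1$. The window has length at most $\Lambda\log n$. By Lemma \ref{mix} ii), and the same argument for $\hat T_1$,
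\begin{equation}\label{That}
\E\|\hat T(y)-T(y)\|^2+\E\|\hat T_1(y)-G(y)A\Gamma\|^2\le\Lambda\varrho_n,\qquad y\in[0,1].
\end{equation}

Let $\hat t(y)$ be the average in the definition of $\hat r(y)$. The noise is centred, so $\E\hat t=K_h*(Gr)$. The function $Gr$ has $\beta$-H\"older norm at most $\Lambda$ on $[-1,2]$. A summand has conditional second moment at most $\Lambda/h$. Its window has length at most $\Lambda$, whatever the value of $n$. Hence
\begin{equation}\label{that}
\E|\hat t(y)-G(y)r(y)|^2\le\Lambda\Big(h^{2\beta}+\frac1{nh}\Big)\le\Lambda n^{-2\beta/(2\beta+1)}.
\end{equation}

\medskip\noindent\textbf{Step 2: the calibration moments.}
Put $J_u=\Gamma^{-1}\diag_i(\theta_{iu})\Gamma$, $\gamma=\Gamma^{-1}\one$ and
\[
\mathcal E=\sum_{u=1}^d\|\hat J_u-J_u\|+|\hat\gamma-\gamma|.
\]
Condition on block $\ell+1$. By Lemma \ref{moments}, the mean of $\hat\gamma$ is $\int_0^1\hat T^\dagger G\one\,dy$, and the mean of $\hat J_u$ is
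\[
\int_0^1\hat T^\dagger(y)G(y)\diag(\bar\phi_u(y))\Gamma\,dy+O(\Lambda_n/n).
\]
With $T^{-1}$ in place of $\hat T^\dagger$, these two integrals equal $\gamma$ and $J_u$. The conditional variances are at most $\Lambda_n(\log n)/n$, by Lemma \ref{mix} ii). So \eqref{dagger} and \eqref{That} give
\begin{equation}\label{calE}
\E\mathcal E^2\le\Lambda_n\varrho_n.
\end{equation}

\medskip\noindent\textbf{Step 3: diagonalization.}
A uniform unit vector $g\in\R^d$ satisfies $|\langle g,x\rangle|\le t|x|$ with probability at most $t\sqrt d$, for any $x\ne0$. The eigenvalues of $\sum g_uJ_u$ are $\lambda_i=\sum g_u\theta_{iu}$. By Lemma \ref{ident}, with probability at least $1/2$ their mutual distances are all at least $\chi=c\Delta/(M^2\sqrt d)$. Some draw has this property, except with probability $1/n$.

For every unit vector $g$, the matrix $\Gamma(\sum g_u\hat J_u)\Gamma^{-1}$ differs from $\diag(\lambda_i)$ by at most $\eta=\|\Gamma\|\|\Gamma^{-1}\|\mathcal E$ in norm. By \eqref{calE}, we have $\eta\le\chi/(16M)$ except with probability $\Lambda_n\varrho_n$. Let $\Omega$ be the event that this holds and that a good direction was drawn.

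By the Bauer-Fike theorem and continuity of the spectrum, each connected component of the union of the closed discs of radius $\eta$ about the $\lambda_i$ contains as many perturbed as unperturbed eigenvalues. So the two spectra can be matched within $2m\eta$. On $\Omega$, the true and estimated smallest distances therefore differ by at most $\chi/4$ for each draw. The selected direction thus has true distances at least $\chi/2$. Its perturbed eigenvalues are simple, and they are real because the matrix is real.

Integrate the resolvents over the circles of radius $\chi/4$ about the $\lambda_i$. After one relabelling, this shows that $\Gamma\hat P_i\Gamma^{-1}$ lies within $C\eta/\chi$ of the $i$-th coordinate projector $E_{ii}$. Now $\Gamma^{-1}E_{ii}\Gamma\gamma$ is the $i$-th column of $\Gamma^{-1}$. Hence, on $\Omega$,
\begin{equation}\label{Ghat}
\|\hat W-\Gamma^{-1}\|\le\Lambda_n\mathcal E,\qquad\|\hat W\|\le\Lambda_n,\qquad\|\hat G(y)-G(y)\|\le\Lambda_n\big(\|\hat T(y)-T(y)\|+\mathcal E\big).
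\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.}
We have
\[
\hat r-r=\hat G^\dagger(\hat t-Gr)+(\hat G^\dagger-G^{-1})Gr.
\]
The truncation level for $\hat G^\dagger$ is of the form $\Lambda$, by Lemma \ref{moments} i), so the first term carries no factor $n^{C\varepsilon}$. From \eqref{dagger} and \eqref{That}--\eqref{Ghat}, uniformly for $y\in[0,1]$,
\[
\E\big[|\hat r(y)-r(y)|^2;\Omega\big]\le\Lambda n^{-2\beta/(2\beta+1)}+\Lambda_n\varrho_n.
\]
Since $A=G(0)^{-1}(G(0)A\Gamma)\Gamma^{-1}$, the same inequalities give $\E[\|\hat A-A\|^2;\Omega]\le\Lambda_n\varrho_n$. Integrating in $y$ and adding the probabilities of the excluded events, we get
\[
\E\mathcal L\le\Lambda\Big(n^{-2\beta/(2\beta+1)}+n^{C\varepsilon_0-2s/(2s+1)}\log n\Big).
\]
Because $s>\beta$, we can choose $\varepsilon_0$ with $2C\varepsilon_0\le\frac{2s}{2s+1}-\frac{2\beta}{2\beta+1}$. This proves the risk bound.

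Each evaluation of a projected statistic costs $\Lambda$ operations, and each kernel average costs $\Lambda n$. Step C needs at most $n$ evaluations of $\hat T$. The total cost is at most $\Lambda n^2$. \cqd

\noindent{\bf Proof of Theorem \ref{lower}.}
In this proof the constants depend on $\varepsilon$ and $\beta$, and $\Phi$ is the standard Gaussian density.

\medskip\noindent\textbf{Step 1: separated regimes with matching moments.}
Fix a non-zero smooth function $0\le\psi\le1$ supported in $(0,1)$, and put $b=\sqrt\varepsilon/2$. For $x\in[-b,b]^q$ let
\[
r^x(y)=\sum_{l=1}^qx_l\,\psi(2qy-l+1).
\]
This function is supported in $[0,1/2]$, and $\|r^x-r^{x'}\|_2^2=\|\psi\|_2^2|x-x'|^2/(2q)$. A ball of radius $C\Delta\sqrt q$ in $\R^q$ has volume at most $(C'\Delta)^q$. A maximal packing therefore gives at least $(c_1/\Delta)^q$ such functions that are $2\Delta$-separated, for a constant $c_1\le1$.

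Put $\kappa=\lfloor c_1/\Delta\rfloor$, which is at least $9$ when $\Delta_0$ is small. Let $q=\lfloor\log M/\log\kappa\rfloor\ge1$ and $m=\kappa^q\in[\sqrt M,M]$. Choose points $x^1,\dots,x^m$ of the packing. Put
\begin{equation}\label{degree}
L=q\lfloor\kappa/4\rfloor\ge\frac{c\log M}{\Delta\log(1/\Delta)}.
\end{equation}
The polynomials of degree at most $L$ on $\R^q$ form a space of dimension $\binom{L+q}q\le(e(1+\kappa/4))^q<m$. So there is a non-zero $w\in\R^m$ with $\sum_jw_jf(x^j)=0$ for each such polynomial $f$. We normalize and relabel so that $w_1=1=\max_j|w_j|$.

Let $p_j^0$ be the density of $t$ steps $y_{1:t}$ from a given $y_0$, under the single regression function $r^{x^j}$. Then $p_j^0=Z_j(1)\prod_k\Phi(y_k)$, where
\[
Z_j(z)=\exp\Big(z\sum_{k=1}^tr^{x^j}(y_{k-1})y_k-\frac{z^2}2\sum_{k=1}^tr^{x^j}(y_{k-1})^2\Big).
\]
The coefficient of $z^i$ in $Z_j(z)$ is a polynomial of degree $i$ in $x^j$. For $|z|=2$ we have $|Z_j(z)|\le Z_j(\mathrm{Re}\,z)e^{2b^2t}$, and $Z_j(\mathrm{Re}\,z)$ has integral one against $\prod\Phi(y_k)$. By Cauchy's formula, the $i$-th coefficient has $L^1$ norm at most $2^{-i}e^{\varepsilon t/2}$ for that measure. The terms with $i\le L$ cancel when weighted by $w$. Hence
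\begin{equation}\label{cancel}
\Big\|\frac1m\sum_jw_jp_j^0\Big\|_1\le2^{-L}e^{\varepsilon t/2}.
\end{equation}

\medskip\noindent\textbf{Step 2: the subclass.}
Take $A=(1-\varepsilon)I+\varepsilon\one\one^T/m$. For a large integer $N$ and $1\le l\le N$, put $\psi_l(y)=\psi(2Ny-N-l+1)$. These functions have disjoint supports in $[1/2,1]$. Define
\[
r_j^u=r^{x^j}+w_j\sum_{l=1}^Nu_l\psi_l,\qquad u\in[-\upsilon,\upsilon]^N,\qquad\upsilon=N^{-\beta}.
\]
Their H\"older norms are at most $Cq^\beta\le M$, and $(1-\varepsilon)^M\le1/2$, because $M\ge1/\Delta_0$ is large. Once $\upsilon\le\Delta/8$, all these models lie in $\mathcal P(M,\Delta,\varepsilon)$.

Given any estimator, take its regression function closest to $r^{x^1}$. Let $\hat u_l$ be the coefficient of $\psi_l$ in the orthogonal projection of that function, clipped to $[-\upsilon,\upsilon]$. If $\mathcal L<\Delta^2/16$, the chosen function is the one matched with $r_1^u$, and so $\|\psi_1\|_2^2|\hat u-u|^2\le\mathcal L$. Otherwise the same inequality holds because its left side is at most $4\upsilon^2\le\Delta^2/16$. Thus
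\begin{equation}\label{reduce}
\mathcal L\ge c|\hat u-u|^2/N.
\end{equation}

The transition density of $(X_{k+1},Y_k)$ is at least $(\varepsilon/m)\inf_{|x|\le1}\Phi(y'-x)$. By Doeblin's theorem, the stationary sample lies within $O(e^{-cn})$, in total variation, of the last $n+1$ values of a path of $2n$ steps started from $Y_0=0$ with $X_1$ uniform. We give the statistician this whole path. We also reveal the times at which the regime is redrawn uniformly, which happens with probability $\varepsilon$ at each step. These times cut the path into segments. Given its starting point, a segment has density $\bar p^u=m^{-1}\sum_jp_j^u$, where $p_j^u$ is defined as $p_j^0$ with $r_j^u$ in place of $r^{x^j}$.

\medskip\noindent\textbf{Step 3: the Fisher information.}
Consider a segment of length $t$, and put $H=\sum_jw_jp_j^u/\sum_jp_j^u\in[-1,1]$. On the support of $\psi_l$ we have $|r_j^u|\le\upsilon$. Therefore
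\[
|\partial_{u_l}\log\bar p^u|\le\sum_{k=1}^t\psi_l(y_{k-1})\big(|y_k||H|+\upsilon\big).
\]
Since $\sum_l\psi_l\le1$, $\E y_k^4\le C$ and $H^4\le|H|$, the Cauchy-Schwarz inequality gives
\[
\sum_l\E(\partial_{u_l}\log\bar p^u)^2\le Ct^2\big((\E|H|)^{1/2}+\upsilon^2\big).
\]
Pinsker's inequality gives $\|p_j^u-p_j^0\|_1\le\upsilon\sqrt t$. With \eqref{cancel},
\[
\E|H|=\Big\|\frac1m\sum_jw_jp_j^u\Big\|_1\le2^{-L}e^{\varepsilon t/2}+\upsilon\sqrt t.
\]
The scores of successive segments are martingale differences, and the expected number of segments of length $t$ is at most $2n(1-\varepsilon)^{t-1}$. Summing over $t$, we find that the Fisher information matrix $\mathcal I(u)$ of the whole experiment satisfies
\[
\mathrm{tr}\,\mathcal I(u)\le Cn\big(2^{-L/2}+\upsilon^{1/2}\big).
\]

\medskip\noindent\textbf{Step 4: conclusion.}
Give the $u_l$ independent priors with density $\upsilon^{-1}\cos^2(\pi u_l/(2\upsilon))$ on $[-\upsilon,\upsilon]$. This density has Fisher information $\pi^2/\upsilon^2$. The van Trees inequality \cite{GL} states that, with expectations taken over the prior as well,
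\[
\E(\hat u_l-u_l)^2\ge\big(\E\mathcal I_{ll}+\pi^2/\upsilon^2\big)^{-1}.
\]
Sum over $l$ and use the convexity of $x\mapsto1/x$. By \eqref{reduce},
\[
\mathcal R_n\ge\frac{cN}{n(2^{-L/2}+N^{-\beta/2})+N^{2\beta+1}}-O(e^{-cn}).
\]
Take $N=\lceil(n2^{-L/2})^{1/(2\beta+1)}\rceil$ and let $n\to\infty$. We obtain
\[
\liminf_{n\to\infty}n^{2\beta/(2\beta+1)}\mathcal R_n\ge c\,2^{\beta L/(2\beta+1)}.
\]
The theorem follows from \eqref{degree}, after decreasing $\Delta_0$ to absorb the leading constant. \cqd

\end{document}
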